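# How far glassy states can be followed: the exponent 5/4 in random XOR-SAT near the clustering threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state following method of Zdeborová and Krzakala describes how a glassy state prepared at temperature $T_e$ responds to cooling. Its zero temperature equations lose their informative solution before $T_e$ reaches the dynamical temperature $T_d$, and replica symmetry breaking was expected to close the gap. We determine how much of the gap can be closed in random $K$-XOR-SAT, $K\ge3$, at a small distance $\delta$ above the clustering threshold. Let $\epsilon$ be the fraction of constraints violated at $T_e$. The equations stop at $\epsilon\asymp\delta^{3/2}$, while $T_d$ corresponds to $\epsilon=\delta^{1+o(1)}$. Measuring distances on the 2-core variables of degree at least three, we prove without any replica ansatz that the true limit is $\epsilon\asymp\delta^{5/4}$. Colder states keep an extensive barrier at every lower temperature. Warmer states lose it, and Metropolis dynamics at a low enough temperature leaves them in a bounded number of sweeps. As $\delta\to0$, the known equations thus reach $T_e=\frac23T_d$, and the states themselves survive up to $T_e=\frac45T_d$.

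## Introduction

A mean field glass below its dynamical temperature $T_d$ is confined to one of many metastable states. It is natural to expect that cooling only strengthens this confinement, so that every state ends in a well defined bottom. Zdeborová and Krzakala [1] turned this picture into a cavity computation. One draws an equilibrium configuration at temperature $T_e$ and follows the nearby minimum of the Franz–Parisi potential [2] to another temperature $T_a$.

For XOR-SAT at $T_a=0$, their equations reduce to warning propagation. This gives the bottom energy and a bound for noisy reconstruction on trees. However, the informative solution disappears at some $T_e<T_d$. In [1] this is attributed to the replica symmetric ansatz, and full replica symmetry breaking is expected to recover the missing states.

Replica computations later showed that states can really vanish in mixed spherical models, and left the case of discrete spins open [3]. The corresponding window of temperatures is also left unresolved in a recent study of a sparse code [4]. Rigorous results for sparse parity checks include the existence of low temperature valleys in expander codes [5] and the separation of XOR-SAT solution clusters [6–8], also near the threshold [9]. They do not locate the point where following fails.

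We locate this point, up to constant factors, in random $K$-XOR-SAT with Poisson degrees at density $\alpha_d+\delta$. Here $K\ge3$, $\delta$ is small, and the thermodynamic limit is taken first. There are three distinct scales for the fraction $\epsilon$ of violated constraints.

| Threshold | $\epsilon$ | $T_e/T_d$ as $\delta\to0$ |
|---|---|---|
| Warning propagation loses its solution | $\asymp\delta^{3/2}$ | $2/3$ |
| The state loses its barrier upon cooling | $\asymp\delta^{5/4}$ | $4/5$ |
| Reconstruction becomes impossible | $\delta^{1+o(1)}$ | $1$ |

By the *state* we mean a ball around the equilibrium configuration, in the distance defined in Sec. I C. We prove that for every fixed ratio $T_e/T_d<1$ and small $\delta$, this ball is enclosed by an extensive free energy barrier at $T_e$. States between $\frac23T_d$ and $\frac45T_d$ keep a barrier down to zero temperature, although warning propagation misses them. States above $\frac45T_d$ melt upon cooling, so no ansatz can recover them.

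The exponent has a simple origin. Variables of degree two glue the constraints of the core into blocks, within which a violated constraint moves freely. To unfreeze the core one must release the blocks of size about $1/\delta$, and there are about $\delta^{3/2}N$ of them. A violated constraint in a block of size $\delta^{-1/2}$ can typically reach one of these and release it at no cost. There are about $\epsilon\delta^{1/4}N$ such constraints. The two numbers match at $\epsilon\asymp\delta^{5/4}$.

Sec. I introduces the model. Secs. II and III prove the two sides of the transition. Sec. IV compares it with warning propagation and reconstruction. Sec. V treats following in the constraint density, a question raised at the end of [1]. One probabilistic lemma is proved in the Appendix.

## I. Preliminaries

Throughout, $c$ and $C$ are positive constants that depend only on $K$ and may vary between occurrences. The symbol $\asymp$ means equality up to such constants. The parameter $\delta>0$ is smaller than a constant depending on $K$. "With high probability" (w.h.p.) refers to $N\to\infty$ with all other parameters fixed.

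### A. The model and the reference configuration

There are $N$ binary variables and $M=\lfloor\alpha N\rfloor$ independent constraints. Each prescribes a uniformly random parity to a uniformly random set of $K$ variables. Let $A$ be the constraint matrix over $\mathbb F_2$. The *syndrome* of a configuration $\sigma$ is the indicator vector of its violated constraints, and the energy $E(\sigma)$ is their number. The Gibbs weight is $e^{-E/T}$.

Put
$$\phi(x)=\frac{x}{K(1-e^{-x})^{K-1}},\qquad p(x)=\frac{x}{e^x-1}.$$
Since $x\phi'/\phi=1-(K-1)p$ and $p'<0$, the function $\phi$ has a unique, nondegenerate minimum $\alpha_d=\phi(\Lambda_d)$. This is the clustering threshold. We take $\alpha=\alpha_d+\delta$, let $\Lambda>\Lambda_d$ solve $\phi(\Lambda)=\alpha$, and write
$$p=p(\Lambda),\qquad \tau=1-(K-1)p\asymp\Lambda-\Lambda_d\asymp\sqrt\delta .$$

This density is below the satisfiability threshold, so $A$ has full row rank w.h.p. [10]. The syndrome of an equilibrium configuration at temperature $T_e$ then has independent entries of mean
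$$\epsilon=\frac1{1+e^{1/T_e}},\tag{1}$$
whatever $A$ is [11].

We need only the following property of the reference configuration $\sigma^0$: *its syndrome is independent of $A$, is exchangeable, and has density converging in probability to $\epsilon>0$.* We always relate $T_e$ to $\epsilon$ by (1).

### B. The core and its blocks

Leaf removal deletes, round after round, all constraints that contain a variable of degree one. What remains is the *core*. We use the following standard facts [12]; see also [7, 9]. W.h.p. the core has $M_c=M(1-e^{-\Lambda})^K+o(N)$ constraints, and $Ne^{-\Lambda}\Lambda^k/k!+o(N)$ variables of core degree $k$ for each $k\ge2$. Given its degrees, the core is uniformly distributed. High probability statements about it may therefore be proved in the configuration model, which is simple with probability bounded away from zero.

Call a core variable *light* if its core degree is two, and *heavy* otherwise. Regard light variables as edges between core constraints. The connected components of this graph are the *blocks*. An occurrence of a heavy variable in a block is a *port*. Block $B$ has $m_B$ constraints and $n_B$ ports, and $n=\sum_Bn_B\asymp N$. A block is *odd* if $\sigma^0$ violates an odd number of its constraints. Given the blocks, the ports are matched uniformly to the half-edges of the heavy variables.

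In the local limit, the block of a random port is a Galton–Watson tree with offspring law $\mathrm{Bin}(K-1,p)$. If it has $m$ constraints, it has $(K-2)m+2$ ports, a number between $m$ and $Km$. It is odd with probability
$$\epsilon_m=\tfrac12\big(1-(1-2\epsilon)^m\big)\le\epsilon m .$$
Each port leads to an independent heavy variable, whose other half-edges lead to independent blocks. The number of these other half-edges has generating function
$$\lambda(u)=\frac{e^{\Lambda u}-1-\Lambda u}{e^\Lambda-1-\Lambda}.$$

The Otter–Dwass formula reads $\mathbb P(m=j)=j^{-1}\mathbb P[\mathrm{Bin}((K-1)j,p)=j-1]$. With Stirling's formula it gives
$$\mathbb P(m=j)\le Cj^{-3/2}\ \text{ for all }j,\qquad \mathbb P(m=j)\ge cj^{-3/2}\ \text{ for }j\le\tau^{-2}.\tag{2}$$
We have $\mathbb E m=1/\tau$. Summing (2), and using $\sqrt m\le\tau m$ for $m\ge\tau^{-2}$, we get
$$\mathbb E\,m^{9/20}\le C,\qquad \mathbb E\sqrt m\le C\log(1/\tau),\qquad \mathbb E\log(1+K\tau m)\le C\sqrt\tau.\tag{3}$$

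The limiting blocks are finite trees. Hence only $o(N)$ constraints lie in blocks with cycles, and w.h.p.
$$\sum_Bf(B)=n\,\mathbb E[f(B)/n_B]+o(N).\tag{4}$$
This holds uniformly over functions of $m_B$, $n_B$ and the parity that are bounded by a fixed multiple of $m_B$.

### C. The Franz–Parisi potential

Variables outside the core can repair all constraints outside the core. Light variables only move or annihilate violated constraints within a block. We therefore measure distance on the heavy variables.

For a set $S$ of heavy variables, let $d(S)$ be the sum of their core degrees. Put $d(\sigma)=d(S)$, where $S$ is the set of heavy variables on which $\sigma$ differs from $\sigma^0$. Define
$$Z_T(d)=\sum_{\sigma:\,d(\sigma)=d}e^{-E(\sigma)/T},\qquad F_T(d)=-T\log Z_T(d),$$
and let $F_0(d)$ be the minimal energy at distance $d$. The *state* of $\sigma^0$ is
$$\mathcal S=\{\sigma:d(\sigma)\le r\},\qquad r=\kappa_0\tau^3n\asymp\delta^{3/2}N,$$
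where $\kappa_0=\kappa_0(K)$ is a small constant chosen in Sec. II.

Let $W(S)$ be the total Gibbs weight of the configurations with a given $S$. Let $\partial S$ be the set of blocks in which $S$ occupies an odd number of ports. Summing over variables outside the core gives a factor independent of $S$. Summing over the light variables of a block produces each syndrome of the appropriate parity equally often. Therefore
$$\frac{W(S)}{W(\emptyset)}=\prod_{B\in\partial S}\rho_B^{\pm1},\qquad \rho_B=\tanh\!\big(m_B\operatorname{artanh}e^{-1/T}\big),\tag{5}$$
with exponent $+1$ for even blocks and $-1$ for odd blocks. Note that $e^{-1/T}\le\rho_B\le m_Be^{-1/T}$.

For the same reasons, $F_0(0)$ is the number $E_0$ of odd blocks, and
$$E(\sigma)\ge E_0-d(\sigma).\tag{6}$$

## II. States that can be followed to zero temperature

### A. A counting bound

We take a first moment over the heavy variables only, with the blocks held fixed. Organizing the count around variables of degree two is close to the separation arguments of [7, 9]. Holding the parities fixed prevents the average from using more odd blocks than really exist.

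**Lemma 1.** *Condition on the core degrees, the blocks and their parities. Let $y_B\ge0$ be weights, let $d=\kappa\tau^3n$ with $0<\kappa\le\kappa_0$, and put $z=\kappa^{3/5}\tau^2$. If $\kappa_0$ is small enough, then on the event (4),*
$$\mathbb E\sum_{S:\,d(S)=d}\ \prod_{B\in\partial S}y_B\le\exp\Big(-\tfrac78d+\sum_B\log(1+zn_By_B)+o(N)\Big).$$

*Proof.* A fixed $S$ occupies a uniformly random set of $d$ ports. Using $\binom{n_B}{j}\le n_B^j/j!$ and $\binom nd\ge(n/d)^d$, its expected contribution is at most
$$\Big(\frac d{nz}\Big)^d\prod_B\big(\cosh zn_B+y_B\sinh zn_B\big)\le\Big(\frac d{nz}\Big)^d\prod_B(1+zn_By_B)\cosh zn_B.$$

Let $\omega=ed/(nz)=e\kappa^{2/5}\tau\le1$. Heavy variables have degree at least three, so the number of sets $S$ with $d(S)=d$ is at most $\omega^{-d}\exp(n\omega^3)$. Here $n\omega^3=e^3\kappa^{1/5}d$. By (4),
$$\sum_B\log\cosh zn_B\le Cnz^2/\tau+o(N)=C\kappa^{1/5}d+o(N).$$
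Multiply these bounds and take $\kappa_0$ small. ∎

Suppose that $d$ is of order $N$ and that
$$\sum_B\log(1+zn_By_B)\le d/4+o(N).\tag{7}$$
Markov's inequality then gives, with exponentially small failure probability,
$$\sum_{S:\,d(S)=d}\ \prod_{B\in\partial S}y_B\le e^{-d/4}.\tag{8}$$
We may thus use (8) for all $d$ in the ranges below at once.

### B. The state at its own temperature

**Theorem 1.** *If $\epsilon\le c\delta/\log^2(1/\delta)$, then w.h.p.*
$$F_{T_e}(d)-F_{T_e}(0)\ge T_ed/2\qquad\text{for all }r/2\le d\le r.$$

*Proof.* Take $y_B=\rho_B^{\pm1/2}$ at $T=T_e$, with the signs of (5). A block of size $m$ has $\rho_B=\epsilon_m/(1-\epsilon_m)$, so its mean weight is $2\sqrt{\epsilon_m(1-\epsilon_m)}\le2\sqrt{\epsilon m}$. By (3) and (4), the sum in (7) is at most $Cn\tau^2\sqrt\epsilon\log(1/\tau)+o(N)$. Thus (7) holds if $c$ is small. By (5), (8) and subadditivity of the square root,
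$$\big(Z_{T_e}(d)/Z_{T_e}(0)\big)^{1/2}\le e^{-d/4}.\qquad∎$$

Consider continuous time Metropolis dynamics, in which each variable attempts a flip at rate one. W.h.p. all degrees are at most $\log N$, so the dynamics can leave $\mathcal S$ only from a configuration with $d>r-\log N$. These configurations have exponentially small weight within $\mathcal S$. Started from the Gibbs measure at $T_e$ restricted to $\mathcal S$, the dynamics therefore stays in $\mathcal S$ for an exponentially long time.

### C. Cooling the state

**Theorem 2.** *If $\epsilon\le c\delta^{5/4}$, then w.h.p., simultaneously for all $0\le T_a\le T_e$,*
$$F_{T_a}(d)-F_{T_a}(0)\ge\frac d{4\log(n/d)}\qquad\text{for all }C\epsilon\delta^{1/4}N\le d\le r.$$
*This range contains $[r/2,r]$. The bottom of the state has energy*
$$\min_{\mathcal S}E=\big(1+O(\delta^{1/4})\big)\,\epsilon M_c.$$

*Proof.* Let $d=\kappa\tau^3n\ge C_1\epsilon\sqrt\tau\,n$, with $C_1$ a large constant. Put $y=\kappa^{9/20}\tau$. Take $y_B=y\,m_B^{9/20}$ for even blocks and $y_B=1/y$ for odd blocks.

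We check (7) using (3) and (4). Up to $o(N)$, the even blocks contribute at most
$$nzy\,\mathbb E\,m^{9/20}\le C\kappa^{1/20}d\le d/8,$$
if $\kappa_0$ is small. Since $z/y\le\tau$, the odd blocks contribute at most
$$n\,\mathbb E\Big[\frac{\epsilon_m}{n_B}\log(1+\tau n_B)\Big]\le Cn\epsilon\sqrt\tau\le d/8.$$
So (8) holds, with weights that do not depend on $T_a$.

For $0<T_a\le T_e$, put $\vartheta=T_a\log(1/y)$. We have
$$y^{20/9}\ge\kappa\tau^{5/2}\ge C_1\epsilon\ge e^{-1/T_a},$$
so $\vartheta\le9/20$. At temperature $T_a$ this gives $\rho_B^\vartheta\le y\,m_B^{9/20}$ and $\rho_B^{-\vartheta}\le1/y$. By (5), (8) and subadditivity,
$$\big(Z_{T_a}(d)/Z_{T_a}(0)\big)^\vartheta\le e^{-d/4}.$$
Hence $F_{T_a}(d)-F_{T_a}(0)\ge d/(4\log(1/y))$. Since $y\ge d/n$, this is the claimed bound. The case $T_a=0$ follows by taking the limit.

The bound at $T_a=0$ and (6) place the bottom between $E_0-C\epsilon\delta^{1/4}N$ and $E_0$. Finally, $\epsilon m-\epsilon^2m^2\le\epsilon_m\le\epsilon m$ and (4) give $E_0=(1+O(\epsilon/\tau))\epsilon M_c$. ∎

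As above, the restricted Gibbs measure is exponentially long lived at every $0<T_a\le T_e$.

## III. States that melt upon cooling

**Theorem 3.** *Let $C\delta^{5/4}\le\epsilon\le c$, and let*
$$\mathcal W=\{\sigma:d(\sigma)\le c\,\epsilon^{6/5}N\}\supseteq\mathcal S.$$
*There are $R<\infty$ and $T_0>0$, independent of $N$, such that the following hold w.h.p.*

*(a) The energy of every $\sigma\in\mathcal W$ can be lowered by flipping at most $R$ variables. Every $\sigma\in\mathcal W$ is also joined to a solution by a path of single flips on which the energy never exceeds $E(\sigma)+R$.*

*(b) For all $0<T_a\le T_0$ and $0\le d\le c\,\epsilon^{6/5}N$,*
$$\sum_{d'\le d+R}Z_{T_a}(d')\ \ge\ e^{1/(2T_a)}\sum_{d'\le d}Z_{T_a}(d').$$

*(c) For each $0<T_a\le T_0$ there is a time $s_0$, independent of $N$, such that Metropolis dynamics at $T_a$, started anywhere in $\mathcal W$, leaves $\mathcal W$ before time $s_0$ with probability at least $1-e^{-N}$.*

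Part (b) says that the free energy of a ball decreases linearly with its radius throughout $\mathcal W$, so there is no minimum to follow there. In the range
$$C\delta^{5/4}\le\epsilon\le c\delta/\log^2(1/\delta),$$
Theorems 1 and 3 apply to the same set $\mathcal S$. It confines the dynamics for an exponential time at $T_e$, and only for a bounded time at a low enough positive temperature.

### A. Releasing the large blocks

Let $C\tau\le t\le c$. Call a block *large* if it is a tree with $t^{-2}\le m_B\le2t^{-2}$, and let $\mathcal L$ be the set of large blocks. By (2), they hold a fraction $\asymp t$ of the ports, and $|\mathcal L|\asymp t^3n$.

Suppose some blocks have been deleted. A heavy variable is a *pivot* if exactly one of its half-edges leads to an undeleted block. A round of *block removal* deletes all blocks attached to pivots.

**Lemma 2.** *There is $\gamma=\gamma(K)>0$ with the following property. For $C\tau\le t\le c$ and $\zeta>0$ there is $\ell$, independent of $N$, such that w.h.p., for every $\mathcal L'\subseteq\mathcal L$ with $|\mathcal L'|\ge(1-\gamma)|\mathcal L|$, deleting $\mathcal L'$ and running $\ell$ rounds of block removal leaves at most $\zeta N$ core constraints.*

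The proof is in the Appendix.

A *helper* of a large block $B$ is an odd block $D$ with three properties: $m_D\le1/t$; it shares a variable of core degree three with $B$; and it shares no variable with any other large block. Different large blocks have different helpers.

**Lemma 3.** *Let $t=(\epsilon/L)^{2/5}$, with $L=L(K)$ large enough. Under the assumptions of Theorem 3, w.h.p. at least $(1-\gamma/2)|\mathcal L|$ large blocks have a helper.*

*Proof.* The assumptions ensure $C\tau\le t\le c$ and $\epsilon/t\le1/2$. Work in the local limit, and consider one port of a large block.

With probability at least $c$, its variable has degree three. One specified further block at this variable is odd and of size $j\le1/t$ with probability at least $cj^{-3/2}\cdot\epsilon j/2$. The third block is not large with probability $1-O(t)$. Each of the at most $K/t$ other ports of the odd block avoids large blocks with probability $\lambda(1-O(t))=1-O(t)$.

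The port therefore leads to a helper with probability at least
$$c\,\epsilon\sum_{j\le1/t}j^{-1/2}\ge c\,\epsilon t^{-1/2}.$$
A large block has at least $t^{-2}$ ports, and they are independent. It has no helper with probability at most $\exp(-c\epsilon t^{-5/2})=e^{-cL}\le\gamma/4$. Local convergence finishes the proof. ∎

We fix this $t$. We choose the constant in the definition of $\mathcal W$ so that $d(\sigma)\le\gamma|\mathcal L|/2$ on $\mathcal W$. The inclusion $\mathcal S\subseteq\mathcal W$ holds when the constant $C$ of Theorem 3 is large.

### B. Finite rearrangements

We identify a set of variables with its indicator vector, and write $e_a$ for the unit vector at constraint $a$. The next lemma builds rearrangements recursively along the removal order, as is done below the clustering threshold in [7, 8, 11]. Here the helpers start the recursion inside the core.

**Lemma 4.** *For every $\zeta>0$ there is $R$, independent of $N$, such that w.h.p. the following holds for every $\sigma\in\mathcal W$. There are at most $|\mathcal L|$ pairs of constraints $(a_i,b_i)$, with the $a_i$ distinct and violated by $\sigma$, and a set $X$ of at most $\zeta N$ constraints, such that each $a\notin X$ has a set of variables $x_a$ with*
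$$Ax_a\in e_a+U,\qquad U=\operatorname{span}\{e_{a_i}+e_{b_i}\}.$$
*Moreover, $x_a$ lies in a ball $V_a$ of the factor graph around $a$. This ball does not depend on $\sigma$, and the degrees of its variables sum to at most $R$.*

*Proof.* At most $d(\sigma)$ blocks have different parities under $\sigma$ and $\sigma^0$. By Lemma 3, the set $\mathcal L'=\{B_i\}$ of large blocks with a helper $D_i$ that is still odd under $\sigma$ satisfies the hypothesis of Lemma 2. Choose a constraint $a_i\in D_i$ violated by $\sigma$. Let $v_i$ be the degree three variable joining $B_i$ to $D_i$, and let $b_i$ be its third core constraint.

*Constraints outside the core.* Leaf removal deleted such a constraint $a$ through a variable whose other constraints had been deleted earlier. By induction on the round, there is $x_a$ with $Ax_a=e_a$. Adding these sets lets us flip any core variable while toggling only its core constraints, and we do so from now on. In particular, flipping a path of light variables toggles exactly the two constraints at its ends.

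*Constraints in a block $B_i$.* For $a\in B_i$, flip $v_i$, a path in $B_i$ from $v_i$ to $a$, and a path in $D_i$ from $v_i$ to $a_i$. The syndrome changes by $e_a+e_{a_i}+e_{b_i}$.

*Constraints in a block deleted during the $\ell$ rounds.* Flip the pivot that deleted the block of $a$, and a path from it to $a$. The other core constraints $a'$ of the pivot lie in blocks deleted earlier. Add their sets $x_{a'}$.

By Lemma 2, for suitable $\ell$ this treats all but $\zeta N/2$ constraints.

The construction for $a$ uses only blocks within $\ell+2$ steps of the block of $a$, together with repairs of adjacent constraints outside the core. The repair of a constraint deleted in round $j$ of leaf removal stays within $j$ steps of that constraint. Let $V_a$ be the smallest ball around $a$ containing all these regions. It does not depend on $\sigma$.

The fraction of constraints surviving $j$ rounds of leaf removal tends to $(1-e^{-\Lambda})^K$ as $N\to\infty$ and then $j\to\infty$. This is also the limit of $M_c/M$. Hence the factor graph, marked by the removal rounds and the core, converges locally. In the limit, all degrees, all blocks and all removal rounds outside the core are finite, so $V_a$ is almost surely finite. For large $R$, its total degree thus exceeds $R$ for at most $\zeta N/2$ constraints. Put these and the untreated constraints in $X$. ∎

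### C. Proof of Theorem 3

Blocks of size one show that $E_0\ge c\epsilon N$. On $\mathcal W$, both $d(\sigma)$ and $|\mathcal L|$ are $O(\epsilon^{6/5}N)$. By (6), there is therefore $\eta\asymp\epsilon$ with $E(\sigma)\ge4\eta N$ on $\mathcal W$ and $|\mathcal L|\le\eta N$. Apply Lemma 4 with $\zeta=\eta$.

The key observation is that *adding an element of $U$ cannot increase the weight of a syndrome that contains all the $a_i$*. Indeed, each pair removes one violation and creates at most one.

**(a)** Let $a$ be a violated constraint outside $X\cup\{a_i\}$. There are at least $2\eta N$ of these. By the observation, flipping $x_a$ lowers the energy by at least one.

Now perform all these moves in succession, one variable at a time. The energy is at most $E(\sigma)$ between moves and at most $E(\sigma)+R$ during them. We reach a configuration $\sigma'$ whose syndrome $y$ is supported in
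$$P=X\cup\{a_i\}\cup\{b_i\},\qquad |P|\le3\eta N.$$

Let $\sigma^*$ be a solution. For each variable $v$ on which $\sigma'$ and $\sigma^*$ differ, flip $v$ and then flip $x_a$ for every $a\ni v$ outside $X$. Each such operation changes the syndrome only within $P$. Since $A(\sigma'+\sigma^*)=y$, we arrive at $\sigma^*+\sum_{a\notin X}y_ax_a$. Flip these remaining sets $x_a$, which again changes the syndrome only within $P$.

We end at $\sigma^*$. From $\sigma'$ onward the energy is at most $|P|+R+\log N<E(\sigma)$.

**(b)** Each $\sigma\in\mathcal W$ has at least $\eta N$ improving moves $(a,x_a)$. Each multiplies the Gibbs weight by at least $e^{1/T_a}$ and changes $d$ by at most $R$. Since $x_a\subseteq V_a$, a given configuration is the endpoint of at most $2^RM\le2^RN$ moves. The ratio of the two sums is therefore at least $\eta2^{-R}e^{1/T_a}$. Choose $T_0$ with $e^{1/(2T_0)}\ge2^{R+2}/\eta$.

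**(c)** Let $\pi$ be the Gibbs measure at $T_a$, and let $\mathcal E$ be the Dirichlet form of the dynamics. Let $f$ vanish outside $\mathcal W$. Sum
$$\pi(\sigma)f(\sigma)^2\le2\pi(\sigma)f(\sigma')^2+2\pi(\sigma)\big(f(\sigma)-f(\sigma')\big)^2$$
over all $\sigma\in\mathcal W$ and their improving moves $\sigma\to\sigma'$. As in (b), the first terms on the right sum to at most
$$2^{R+1}Ne^{-1/T_a}\pi(f^2)\le\tfrac12\eta N\pi(f^2).$$

For the second terms, split each move into at most $R$ single flips. Along the move, $\pi$ changes by a factor at most $e^{R/T_a}$. Each variable lies in boundedly many of the balls $V_a$ used, since it is joined to $a$ by a path of at most $R$ variables of degree at most $R$. So each single flip transition is used by boundedly many moves. By Cauchy–Schwarz, the second terms sum to at most $C'\mathcal E(f,f)$, with $C'$ independent of $N$.

Thus $\mathcal E(f,f)\ge c'N\pi(f^2)$, with $c'>0$ independent of $N$. By the spectral theorem, the probability of staying in $\mathcal W$ until time $s$, starting from $\sigma$, is at most $\pi(\sigma)^{-1/2}e^{-c'Ns}$. Since $\pi(\sigma)\ge2^{-N}e^{-N/T_a}$, part (c) follows. ∎

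## IV. First application: Warning propagation and reconstruction on trees

### A. The warning propagation limit

Let $\mu$ and $\eta$ now denote the probabilities that a constraint sends a warning agreeing, respectively disagreeing, with $\sigma^0$. For Poisson degrees, the zero temperature equations of [1] read
$$\mu+\eta=(P_++P_-)^{K-1},\qquad \mu-\eta=(1-2\epsilon)(P_+-P_-)^{K-1}.\tag{9}$$
Here $P_\pm=\mathbb P(N_\pm>N_\mp)$, and $N_+,N_-$ are independent Poisson variables with means $K\alpha\mu$ and $K\alpha\eta$. Let $\epsilon_{\rm wp}$ be the supremum of the $\epsilon$ for which (9) has a solution with $\mu>\eta\ge0$.

**Proposition 1.** $\epsilon_{\rm wp}\asymp\delta^{3/2}$.

*Proof.* Put $x=K\alpha(\mu+\eta)$. The first equation is equivalent to
$$e^{-x}\sum_{k\ge1}\frac{(K^2\alpha^2\mu\eta)^k}{k!^2}=(1-e^{-x})\Big[1-\big(\phi(x)/\alpha\big)^{1/(K-1)}\Big].\tag{10}$$
Hence $\phi(x)\le\alpha$, so $x=\Lambda_d+O(\sqrt\delta)$. As $\mu>\eta$, we have $\mu\asymp1$, and (10) gives $\eta\asymp\alpha-\phi(x)\le\delta$.

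Next, $P_-=K\alpha\eta e^{-x}+O(\eta^2)$ and $P_++P_-=1-e^{-x}+O(\eta)$. Dividing the two equations in (9) yields
$$\epsilon=\frac{K\alpha\eta}x\big[1-(K-1)p(x)\big]+O(\eta^2).\tag{11}$$
The bracket is $O(\sqrt\delta)$, so $\epsilon\le C\delta^{3/2}$.

Conversely, fix $x=(\Lambda+\Lambda_d)/2$. By continuity, (10) has a solution with $\eta\asymp\delta$. The second equation of (9) then defines $\epsilon$, and (11) gives $\epsilon\asymp\delta^{3/2}$. ∎

### B. The dynamical temperature

As in [1, 13], we define $T_d$ through reconstruction. On a tree, give each variable $\mathrm{Poisson}(K\alpha)$ child constraints, each with $K-1$ child variables. Assign independent uniform bits to the variables. Reveal the parity of each constraint with error probability $\epsilon$, and reveal the bits at a large depth.

Let $\epsilon_d$ be the supremum of the $\epsilon$ for which the root can be guessed with an advantage that does not vanish with the depth. It corresponds to $T_d$ through (1).

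**Proposition 2.** $c\delta/\log^2(1/\delta)\le\epsilon_d\le\delta/(2\alpha)$.

*Proof.* The noise can be produced by erasing each parity with probability $2\epsilon$ and replacing it by a random bit. Revealing the erasures can only help, and it gives the noiseless problem at density $\alpha(1-2\epsilon)$. That problem is unsolvable below $\alpha_d$. This proves the upper bound.

For the lower bound, keep the largest subtree in which each variable has a child constraint and each constraint has all its children. There the number of child constraints is $\mathrm{Poisson}(\Lambda)$ conditioned to be positive. Variables with one child constraint glue constraints into blocks with the law (2). Call the other variables heavy. With positive probability, the root belongs to the subtree and is heavy.

Adding the observations in a block gives the parity of its adjacent heavy variables, with error probability $\epsilon_m$. We use the Bhattacharyya parameter of a binary channel [14]. It multiplies under independent observations, is subadditive under addition of independent bits, and is at least twice the error probability. For a bit observed with error probability $\epsilon_m$, it is at most $2\sqrt{\epsilon_m}$.

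Let $b_j$ be its mean for a heavy variable, given the heavy bits $j$ generations of blocks below. Using just two child blocks,
$$b_0=0,\qquad b_{j+1}\le\big(2\sqrt\epsilon\,\mathbb E\sqrt m+Kb_j/\tau\big)^2 .$$
If $\epsilon\le c\delta/\log^2(1/\delta)$, then (3) gives $2\sqrt\epsilon\,\mathbb E\sqrt m\le\tau/(8K)$. By induction, $b_j\le(\tau/4K)^2<1$ for all $j$. The revealed heavy bits lie at depth at least $j$, so the bits at depth $j$ are at least as informative. ∎

### C. The three temperatures

Proposition 2 gives $1/T_d\sim\log(1/\delta)$. So $T_e=\nu T_d$ corresponds to $\epsilon=\delta^{1/\nu+o(1)}$, and the results above combine as follows.

**Corollary 1.** *Fix $K\ge3$ and $\nu\in(0,1)$, and let $T_e=\nu T_d$. For all sufficiently small $\delta$, w.h.p. $\mathcal S$ is enclosed by an extensive barrier at $T_e$. Moreover:*

1. *If $\nu>2/3$, equations (9) have no solution with $\mu>\eta$.*
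2. *If $\nu<4/5$, $\mathcal S$ keeps an extensive barrier at every $T_a\le T_e$, and its bottom has positive energy density.*
3. *If $\nu>4/5$, $\mathcal S$ melts upon cooling in the sense of Theorem 3.*

## V. Second application: Following clusters in the constraint density

Take an instance of density $\alpha_d+\delta_e$, with $\delta_e\ge0$ small, and a solution $\sigma^0$. Add $\Delta N$ fresh random constraints, with $\Delta>0$. This is the setting of the connectivity landscape of Krzakala and Kurchan [15].

Each new constraint is violated by $\sigma^0$ with probability $1/2$, independently of $A$ and of the others. After shuffling the constraints, the assumption of Sec. I A holds with
$$\delta=\delta_e+\Delta,\qquad \epsilon=\Delta/(2\alpha).$$
Since $\delta_e^{5/4}\le\delta^{5/4}\le2(\delta_e^{5/4}+\Delta^{5/4})$, we obtain the following.

**Corollary 2.** *Define energy and distance in the enlarged instance. If $\Delta\le c\delta_e^{5/4}$, then w.h.p. $\sigma^0$ lies in a valley with an extensive energy barrier, as in Theorem 2. If $C\delta_e^{5/4}\le\Delta\le c$, the conclusions of Theorem 3 hold.*

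A footnote in [1] reports that following in the density suggests a duality between the clustering threshold and $T_d$, that this duality fails, and that the cause is unknown. The duality is not written out there. We read it as the identification of the clusters born at $\alpha_d$ with the states at $T_d(\alpha)$, which would give $\alpha(1-2\epsilon_d)=\alpha_d$.

This identification requires those clusters to persist as valleys. Corollary 2 shows that they do not. For any small $\Delta>0$, all clusters with $\delta_e\le c\Delta^{4/5}$ dissolve, in the sense of Theorem 3.

## VI. Conclusions and discussion

Near the clustering threshold, the zero temperature results of [1] can be improved by a power of $\delta$, and we have identified that power. States persist as valleys up to $\epsilon\asymp\delta^{5/4}$, far beyond the range of warning propagation. Past this scale, the violated constraints of the reference configuration unfreeze the core, and cooling drives the system out of its state.

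The results have several limits. They concern Poisson degrees and small $\delta$, whereas the numerical examples of [1] are regular graphs. Our distance counts heavy core variables and is not the overlap over all spins. Theorem 2 gives confinement, but not equilibration inside the state. Theorem 3 gives no useful estimate of $T_0$, and it does not say where the dynamics goes after leaving $\mathcal W$. In particular, it neither excludes a more distant trap nor implies that annealing finds a solution. Whether the transition is sharp on the scale $\delta^{5/4}$ remains open.

## Appendix: Block removal after deleting most large blocks

We prove Lemma 2.

### 1. Small sets of constraints

Put $b=K/2+1/4$. The probability that some $j$ constraints of the original instance cover at most $bj$ variables is at most
$$\binom Mj e^{bj}\Big(\frac{bj}N\Big)^{(K-b)j}\le\big[C(j/N)^{1/4}\big]^j .$$
So w.h.p. every set of $j\le cN$ constraints covers more than $bj$ variables. At least $2bj-Kj=j/2$ of these variables occur exactly once in the set.

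If the set is a union of blocks, such variables are heavy, and hence pivots. Once at most $cN$ constraints remain, each round therefore deletes a fraction at least $1/(2K)$ of them.

Fix a small constant $\eta_0=\eta_0(K)$. Tree blocks have $m_B\le n_B$, so it suffices to show that boundedly many rounds leave at most $\eta_0n$ ports.

### 2. The limiting recursion

Let $g(w)=1-\mathbb E(1-w)^{n_B-1}$. The branching structure of a block gives
$$1-g=\big(1-pg-(1-p)w\big)^{K-1}.$$
Thus $g$ is the inverse of the increasing function
$$h(u)=\frac{1-(1-u)^{1/(K-1)}-pu}{1-p},$$
and $h'(u)\le C(\tau+u)$ for $u\le1-\eta_0/4$. Direct substitution gives
$$(1-p)\big(\lambda(u)-h(u)\big)=(1-u)^{1/(K-1)}\Big[1-\Big(\frac{\alpha}{\phi(\Lambda(1-u))}\Big)^{1/(K-1)}\Big].$$
The minimum of $\phi$ is nondegenerate, $\Lambda-\Lambda_d\asymp\tau$, and $\alpha-\alpha_d\asymp\tau^2$. Hence
$$\lambda(u)-h(u)\ge cu^2\qquad\text{for }C\tau\le u\le1-\eta_0/2.\tag{A1}$$

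### 3. An exploration with random labels

Condition on typical degrees and blocks, and fix $\mathcal L'$ with $|\mathcal L'|\ge|\mathcal L|/2$. In the spirit of [16], give every port and every heavy half-edge an independent uniform label in $[0,1]$. We generate the matching by two kinds of step:

- A given port is matched to the unmatched half-edge with the smallest label.
- A given half-edge is matched to the unmatched port with the smallest label.

Let $u$ and $w$ be the last labels selected by steps of the first and second kind. Both start at zero.

First match all ports of $\mathcal L'$. In each round, go through the pivots present at the start of the round. If the last half-edge of a pivot is still unmatched, match it, delete the block it reaches, and match the other ports of that block. This is exactly block removal.

Stop at the first round that starts with fewer than $t^3n$ pivots. This happens after at most $t^{-3}$ rounds. Afterwards, complete the matching by steps of the first kind.

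Given the past, the unmatched labels are independent and uniform on $(u,1)$ and $(w,1)$ respectively. So the matching is uniform. Moreover, when $k$ pairs remain, either kind of step multiplies $(1-u)(1-w)$ by an independent $\mathrm{Beta}(k,1)$ variable. After $j$ steps, $1-(1-u)(1-w)$ is therefore distributed as the $j$-th smallest of $n$ uniform variables.

Let $sn$ be the number of matched pairs at the stop. The ports of $\mathcal L'$ ensure $s\ge ct$. Define two counts:

- $V(u)$ is the number of half-edges with label above $u$ whose variable has at least two such half-edges.
- $Y(w)$ is the number of ports in blocks all of whose labels exceed $w$.

At the stop, the unmatched half-edges are those counted by $V(u)$ and those of the current pivots. The unmatched ports are all counted by $Y(w)$. Hence
$$V(u)\le(1-s)n\le V(u)+t^3n,\qquad (1-s)n\le Y(w).\tag{A2}$$

### 4. Concentration

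Fix a small constant $\theta=\theta(K)$. We claim that, except with probability $e^{-ct^3n}$, at the stop
$$\begin{aligned}|(1-u)(1-w)-(1-s)|&\le\theta s^2,\\ |(1-u)(1-\lambda(u))-(1-s)|&\le\theta s^2,\\ (1-w)(1-g(w))&\ge1-s-\theta s.\end{aligned}\tag{A3}$$

We prove the underlying estimates at fixed values of $s\ge ct$, $u$ and $w$. We then take a union bound over the $n$ values of $s$ and a grid of mesh $1/N$ for the labels. This suffices because $Y$ is monotone and, up to a superexponentially small probability, each grid cell contains $o(N)$ labels.

The first line is the Chernoff bound for a uniform order statistic. It fails with probability at most $2e^{-c\theta^2s^3n}$, and it implies $u\le2s$.

For the second line, note that $\mathbb EV(u)=n(1-u)(1-\lambda(u))+o(n)$. The difference $n-V(u)$ is the number of labels at most $u$, plus the number of variables with exactly one label above $u$. Each of these is a sum of independent indicators with mean at most $nu\le2ns$. A deviation of $\theta s^2n/8$ therefore has probability at most $2e^{-c\theta^2s^3n}$. Now use (A2), noting that $t^3\le\theta s^2/2$ for small $t$.

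For the third line, $\mathbb EY(w)=n(1-w)(1-g(w))+o(n)$. By (2), the blocks with $m_B>L_1t^{-2}$ hold at most $Ctn/\sqrt{L_1}$ ports. This is below $\theta sn/4$ for a large constant $L_1$. The other blocks satisfy $\sum n_B^2\le Cn\sqrt{L_1}/t$. By Hoeffding's inequality, their contribution to $Y(w)$ exceeds its mean by $\theta sn/2$ with probability at most $e^{-ct^3n}$. Together with (A2), this proves (A3).

### 5. The process does not stop early

Suppose that (A3) holds and $s\le1-\eta_0$. The first line gives $1-u,\,1-w\ge\eta_0/2$. Since $\lambda(u)\le u$, the second line gives $u\ge s/4\ge ct$. So (A1) applies when $t/\tau$ is a large enough constant.

Comparing the first two lines gives $w\ge\lambda(u)-C\theta u^2$. Comparing the first and third gives $g(w)\le u+C\theta u$. By the bound on $h'$, it follows that $w\le h(u)+C\theta u^2$. Thus
$$\lambda(u)-h(u)\le C\theta u^2,$$
which contradicts (A1) for small $\theta$.

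For each fixed $\mathcal L'$, the probability that more than $\eta_0n$ ports survive $t^{-3}$ rounds is therefore at most $e^{-ct^3n}$, with $c$ depending only on $K$. The number of admissible sets $\mathcal L'$ is at most $\exp(CH(\gamma)t^3n)$, where $H$ is the binary entropy. For small $\gamma=\gamma(K)$, a union bound and the first subsection complete the proof. ∎
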